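\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Latency of Blockchain Systems with Uniform Mining\\ at All Rates Below the Conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A blockchain system scales only if it can accept blocks at a constant rate and still deliver each block quickly to a growing set of peers. We study this question in the bandwidth-limited model of Gopalan, Sankararaman, Walid and Vishwanath, where blocks are mined at uniformly random peers and gossiped oldest first. On a network with $N$ peers and conductance $\phi$, a block that travels alone reaches every peer in mean time $O(\phi^{-1}\log N)$.

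We prove that this bound survives congestion. On every connected network, under Poisson arrivals of any rate $(1-\delta)\phi$ with $0<\delta<1$, each block reaches every peer in mean time $O(\phi^{-1}\log N)$, with a constant that depends only on $\delta$. Expanders of any degree therefore achieve constant throughput together with latency $\Theta(\log N)$, which is the best possible order. On the complete network the theorem covers the whole stability region. It shows that the slowdown caused by congestion stays bounded as $N\to\infty$, which is the finiteness part of a conjecture of Gopalan and Stolyar for this discipline.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The peers of a blockchain system mine blocks and pass them to one another over a peer-to-peer (P2P) network \cite{nakamoto}. Two numbers describe how well the network does this job. The \emph{throughput} is the rate at which it can accept blocks, and the \emph{latency} is the time a block takes to reach all peers. Analyses of consensus usually treat the latency as a given constant \cite{pass,sompolinsky}. When bandwidth is limited, however, blocks wait behind one another, and the latency depends on the throughput.

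Gopalan, Sankararaman, Walid and Vishwanath \cite{gswv} introduced a model that captures this dependence. Each of $N$ peers calls a random neighbor at rate $1$ and sends the oldest block that the neighbor lacks. Their sufficient condition for stability is that the arrival rate be below $\phi/(2\log N)$, where $\phi$ is the conductance of the network. The logarithm appears because their argument lets one block travel at a time, and a lone block needs mean time up to about $2\phi^{-1}\log N$. As they point out, a bound of this form cannot show that any sequence of networks is scalable.

Gopalan and Stolyar \cite{gs} then proved that the complete network is stable up to its capacity. Their proof uses fluid limits at fixed $N$, so it does not control how the latency grows with $N$. Guided by simulations, they conjectured that at each subcritical load the mean latency, divided by that of a lone block, tends to a finite limit as $N\to\infty$.

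The difficulty is that at constant throughput on the order of $\log N$ blocks are in flight. All of them must visit every peer, and they come from different directions. A block can be held up by any of the older ones at any of its hops. Each such delay increases the number of blocks in flight, which lengthens the delays of later blocks. The feedback is real: if one peer mines every block, then even the complete network is unstable at rates above $2/\log N$ (Proposition~\ref{prop:single}).

In this paper we show that when mining is uniform, the feedback costs only a constant factor in the latency bound, on every network and at every fixed fraction of the conductance.

\subsection{Contributions of this Paper}

All of the following statements concern oldest-first gossip with independent, uniformly random miners.

\medskip
\noindent\textbf{Latency Under Load} -- For Poisson arrivals of rate $(1-\delta)\phi$, the mean latency of every block is at most
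\[
C\,\delta^{-24}\,\frac{\log N}{\phi},
\]
where $C$ is an absolute constant. The network need not be regular, symmetric or of bounded degree. The main result, Theorem~\ref{thm:main}, is a tail bound that also allows non-Poisson arrivals of limited burstiness. We have not tried to optimize the exponent of $\delta$.

\medskip
\noindent\textbf{Scalability and Slowdown} -- The latency bound implies stability at all rates below $\phi$. Networks whose conductance is bounded away from zero are thus scalable with latency $\Theta(\log N)$, and no network has mean latency below $\log N$. On the complete network $\phi$ equals the capacity, so the slowdown of \cite{gs} is bounded in $N$ at every subcritical load. We do not prove the other part of their conjecture, that the slowdown converges.

\medskip
\noindent\textbf{Growth of the Ledger} -- On expanders, at a constant Poisson rate below the conductance, the two reference policies of \cite{gswv} behave differently. The throughput-optimal policy confirms blocks at a constant rate with logarithmic latency. The longest chain of the tree policy grows at rate $\Theta(1/\log N)$.

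\subsection{Organization of this Paper}

Section~\ref{sec:model} describes the model. Section~\ref{sec:idle} studies the bandwidth that older blocks leave unused. Section~\ref{sec:latency} states the main theorem, explains its proof and derives the scalability results. Section~\ref{sec:insights} draws consequences for system design. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:conclusion} lists open problems. All proofs are in the appendices.

\section{System Model}
\label{sec:model}

\subsection{Stochastic Network Model}

We use the model of \cite{gswv}. Logarithms are natural.

\medskip
\noindent\textbf{Peer-to-Peer Network} -- The network $H$ is a connected undirected graph on a set $V$ of $N\ge2$ peers. Put $c_{uv}=1/\deg(u)$ if $u$ and $v$ are neighbors and $c_{uv}=0$ otherwise, and let $c(S,S')=\sum_{u\in S,v\in S'}c_{uv}$. The \emph{conductance} $\phi$ is the largest number such that
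\begin{equation}
c(S^c,S)\ \ge\ \phi\,|S|\Big(1-\frac{|S|}{N}\Big)\qquad\text{for all }S\subseteq V .
\label{eq:cond}
\end{equation}
This is the quantity $\phi_H$ of \cite{gswv}. It is at most $N/(N-1)$, and the complete network attains this value.

\medskip
\noindent\textbf{Block Arrivals} -- Blocks $1,2,\ldots$ arrive at times $0\le A_1\le A_2\le\cdots$, with $A_n\to\infty$. We set $A_0=0$. Block $n$ is mined by a peer $p_n$, who holds it from time $A_n$ on. We write $B_v(t)$ for the set of blocks held by $v$ at time $t$, leaving out the genesis block.

\medskip
\noindent\textbf{Communication Among Peers} -- For each ordered pair $(u,v)$, \emph{calls} from $u$ to $v$ form a Poisson process of rate $c_{uv}$. At such a call $v$ receives the lowest-numbered block of $B_u\setminus B_v$, if there is one. This rule is called Oldest-Useful in \cite{gs}.

\begin{assumption}
\label{ass:uniform}
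The miners $p_n$ are independent and uniform on $V$. The sequence of miners, the sequence of arrival times and the individual call processes are mutually independent.
\end{assumption}

This assumption is in force everywhere except in Proposition~\ref{prop:single}.

\medskip
\noindent\textbf{Reference Policies} -- Under the \emph{tree policy}, a new block references a deepest block known to its miner. Under the \emph{throughput-optimal policy} \cite{lewenberg}, it references all leaves of its miner's block DAG. The policy has no effect on how blocks are disseminated.

\subsection{Stability, Scalability and Latency}

Following \cite{gswv}, the system is \emph{consistent} when all peers hold the same blocks. It is \emph{stable} if almost surely it returns to consistency infinitely often, with arrivals in between. A sequence of growing networks is \emph{scalable} if one positive arrival rate is stable on all of them.

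\begin{definition}
The \emph{latency} of block $n$ is $D_n=\inf\{t\ge0: n\in B_v(A_n+t)\text{ for all }v\in V\}$. The block is \emph{in flight} during $[A_n,A_n+D_n)$.
\end{definition}

The latency is the sojourn time of \cite{gs}. It concerns a single block and should not be confused with a busy period, which ends only when no block is in flight.

\begin{definition}
The arrivals are \emph{$(\rho,w)$-regular} if the variables
\[
W_n=\max_{1\le j\le n}\big\{n-j-\rho\,(A_n-A_j)\big\}
\]
satisfy $\Prob(W_n>y)\le (w/y)^2$ for all $n\ge1$ and $y>0$.
\end{definition}

Thus $W_n$ is the workload that block $n$ would find at a single server of speed $\rho$, and $w$ measures burstiness.

\section{Idle Paths and Backlogs}
\label{sec:idle}

A block can use only the calls that no older block needs. In this section we describe how far these calls can carry it. Here, in Section~\ref{sec:closing}, and in Appendices~\ref{app:idle} and~\ref{app:main}, \emph{we choose the unit of time so that $\phi=1$}. The only property of the rates used in these parts is \eqref{eq:cond}.

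\subsection{Idle Paths}

The \emph{backlog} of $v$ among the first $n$ blocks, and the largest such backlog, are
\[
Q_v^n(t)=\big|\{1,\ldots,n\}\setminus B_v(t)\big|,\qquad M^n(t)=\max_{v\in V}Q^n_v(t).
\]
Both are $0$ for $n\le0$, and we take $B_v(t)=\emptyset$ for $t<0$.

\begin{definition}
A call from $u$ to $v$ at time $t$ is \emph{$n$-idle} if $B_u(t^-)\cap\{1,\ldots,n\}\subseteq B_v(t^-)$. An \emph{$n$-idle path} from $u$ to $v$ in $(s,t]$ is a sequence $u=v_0,\ldots,v_l=v$, with $l\ge0$, together with $n$-idle calls from $v_{i-1}$ to $v_i$ at increasing times in $(s,t]$. We write $R^n_v(s,t)$ for the set of \emph{origins} $u$ of such paths to $v$, and
\[
\sigma^n_v(s,t)=1-|R^n_v(s,t)|/N .
\]
\end{definition}

Note that $v\in R_v^n(s,t)$. The number $\sigma_v^n(s,t)$ is the fraction of the network from which $v$ is cut off.

\begin{lemma}
\label{lem:paths}
Let $n\ge0$ and $A_n\le s\le t$.
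\begin{enumerate}
\item[(a)] If $u\in R_v^n(s,t)$, then $Q_v^n(t)\le Q_u^n(s)$.
\item[(b)] If $u\in R_v^n(s,t)$ and $n+1\in B_u(s)$, then $n+1\in B_v(t)$.
\item[(c)] $R_v^n(s,t)\subseteq R_v^j(s,t)$ for $0\le j\le n$.
\item[(d)] $Q^n$ and $R^n$ are determined by the arrival times, the calls and $p_1,\ldots,p_n$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{prf:paths} for the proof.

\subsection{A Fixed Set of Older Blocks}
\label{sec:frozen}

For the rest of this section, condition on the arrival times, fix $n\ge0$ and a time $s\ge A_n$, and condition also on $p_1,\ldots,p_n$ and on the calls up to time $s$. All estimates hold for every value of these data. We measure time from $s$, drop the superscript $n$, and write
\[
m=M(0),\qquad R_v(t)=R_v(0,t),\qquad L=1+\log N .
\]
For $X\subseteq V$, the set of peers not yet reached from $X$ is
\[
U_X(t)=\{v:R_v(t)\cap X=\emptyset\}.
\]

The first lemma says that peers who are cut off from a set $X$ clear their backlog at a rate of nearly $|X|/N$ or more. Part (b) holds for all $X$ at once, so $X$ may be chosen with hindsight.

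\begin{lemma}
\label{lem:large}
\begin{enumerate}
\item[(a)] If $|X|\ge N/2$ and $t\ge8(m+L)$, then $\Prob(U_X(t)\ne\emptyset)\le e^{-t/8}$.
\item[(b)] Let $0<\eps\le1$ and $t,x>0$. With probability at least $1-e^{-x}$, for every $X\subseteq V$ and every nonempty $S\subseteq U_X(t)$,
\[
\min_{v\in S}Q_v(t)\ \le\ m-\Big(1-\frac\eps2\Big)\frac{|X|}{N}\,t+\frac{(2+x)N}{\eps|S|}.
\]
\end{enumerate}
\end{lemma}
See Appendix~\ref{prf:large} for the proof.

The second lemma bounds how long older blocks can confine a small set of origins.

\begin{lemma}
\label{lem:escape}
Let $1\le k\le N/2$ be an integer and let $t\ge20(m+1)\log(eN/k)$. With probability at least $1-e^{-t/8}$, every $X$ with $|X|=k$ satisfies $|U_X(t)|\le k$.
\end{lemma}
See Appendix~\ref{prf:escape} for the proof.

Lemma~\ref{lem:large}(b) is useful only when $S$ is a constant fraction of the network. The third lemma deals with individual peers.

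\begin{lemma}
\label{lem:few}
Let $0<\eps\le1/12$ and $b\ge4\eps^{-5}L$. With probability at least $1-2e^{-\eps^3b/8}$, every peer $v$ with $|R_v(b)|\le\eps^8N$ satisfies $Q_v(b)\le m-(1-6\eps)b$.
\end{lemma}
See Appendix~\ref{prf:few} for the proof.

The idea is to give the origins random marks, and to let each peer remember the largest mark that has reached it along idle paths. A call then makes progress in one of two ways: it delivers a block, or it passes on a mark. While the sets $R_v$ are small, different peers remember nearly independent marks, so the combined progress runs at nearly the full rate. The marks have size $O(\log N)$, so almost all of this progress must consist of delivered blocks.

Lemmas~\ref{lem:large} and~\ref{lem:few} combine into a dichotomy.

\begin{proposition}
\label{prop:dich}
Let $0<\eps\le1/12$, $a\ge4\eps^{-10}L$ and $b=\eps a$. With probability at least $1-3e^{-\eps^{10}a/2}$, every peer $v$ satisfies at least one of
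\begin{align}
Q_v(a)&\le M(a-b)-(1-6\eps)\,b, \label{eq:alt1}\\
Q_v(a)&\le M(0)-\big(\sigma_v(0,a)-3\eps\big)\,a. \label{eq:alt2}
\end{align}
\end{proposition}
See Appendix~\ref{prf:dich} for the proof.

In words, a peer that is cut off from a fraction $\sigma$ of the network has gained on the largest backlog at a rate of nearly $\sigma$ or more, over one of two windows of logarithmic length.

\section{Latency Analysis}
\label{sec:latency}

Our main result, in the original unit of time, is the following.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $H$ be a connected network with $N\ge2$ peers and conductance $\phi$, and let $0<\delta<1$. Suppose that Assumption~\ref{ass:uniform} holds and that the arrivals are $((1-\delta)\phi,w)$-regular. Put
\[
\Delta=C\,\frac{\delta^{-24}\log N+w}{\phi}.
\]
Then $\Prob(D_n>t)\le(\Delta/t)^2$ for all $n\ge1$ and $t>0$. In particular, $\E[D_n]\le2\Delta$.
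\end{theorem}
See Appendix~\ref{prf:main} for the proof.

\subsection{The Feedback Between Backlog and Latency}
\label{sec:closing}

In this subsection $\phi=1$. Let $M_n=M^{n-1}(A_n)$ be the largest backlog found by block $n$. The theorem follows from two estimates that point in opposite directions. The first bounds latency in terms of backlog.

\begin{proposition}
\label{prop:lat}
There is an absolute constant $C_0$ such that for all $n\ge1$ and $t>0$,
\[
\Prob(D_n>t\mid M_n)\le C_0\exp\Big(-\frac{t}{C_0(M_n+L)}\Big).
\]
\end{proposition}
See Appendix~\ref{prf:lat} for the proof.

Combined with Little's law, this would close the loop only at arrival rates that are a small fraction of $\phi$. To reach all rates below $\phi$ we use a cancellation. Suppose that $v$ is cut off from a fraction $\sigma$ of the network. By Proposition~\ref{prop:dich}, each unit of time lowers its backlog by about $\sigma$ or more. On the other hand, a block can be missing at $v$ only if it was mined in the cut-off part. So each additional block raises the backlog by at most about $\sigma$ on average. When the two bounds are added, the unknown $\sigma$ disappears.

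\begin{proposition}
\label{prop:avg}
Condition on the arrival times. Let $1/\eps\ge12$ be an integer, let $a\ge4\eps^{-10}L$ be such that $b=\eps a$ is an integer, and let $t\ge A_n+a$. With probability at least $1-4e^{-\eps^{10}a/2}$,
\begin{equation}
M^n(t)\ \le\ \max_{h\in\{a,b\}}\Big\{\frac{M^n(t-h)+M^{n-h}(t)}2+3\eps h\Big\}.
\label{eq:avg}
\end{equation}
\end{proposition}
See Appendix~\ref{prf:avg} for the proof.

Thus $M$ is almost subharmonic for a walk that, with equal probability, moves back in time or discards the newest blocks. On average this walk discards one block per unit of time, whereas blocks arrive at a rate of at most $1-\delta$. It therefore ends up looking only at very old blocks. A maximum principle turns this observation into the second estimate.

\begin{proposition}
\label{prop:back}
There is an absolute constant $C_1$ such that the following holds. Let the arrivals be $(1-\delta,w)$-regular, and let $\Delta>0$ be any number with $\Prob(D_j>t)\le(\Delta/t)^2$ for all $j<n$ and $t>0$. Then for every integer $1/\eps\ge12$ and every $y>0$,
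\[
\Prob(M_n+L>y)\le\frac{C_1}{y^2}\Big(\eps^{-24}L^2+w^2+\frac{\eps}{\delta^2}\,\Delta^2\Big).
\]
\end{proposition}
See Appendix~\ref{prf:back} for the proof.

The coefficient of $\Delta^2$ can be made as small as we like. It absorbs the constant in Proposition~\ref{prop:lat}, and Theorem~\ref{thm:main} follows by induction on $n$.

\subsection{Scalability}

We return to the original unit of time. With Poisson arrivals, the list of the sets of holders of the blocks in flight, in order of age, is a Markov chain on a countable state space.

\begin{corollary}
\label{cor:poisson}
There is an absolute constant $C'$ such that the following holds on every connected network. Let the arrivals be Poisson with rate $\lambda=(1-\delta)\phi$, where $0<\delta<1$. Then the conclusion of Theorem~\ref{thm:main} holds with
\begin{equation}
\Delta=C'\delta^{-24}\phi^{-1}\log N .
\label{eq:Delta}
\end{equation}
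The Markov chain is positive recurrent, the system is stable, and the steady-state mean latency $\overline D$ satisfies
\[
\log N\le\overline D\le2\Delta .
\]
\end{corollary}
See Appendix~\ref{prf:poisson} for the proof.

Hence networks with $\phi\ge\phi_0>0$ are scalable, and $\overline D=\Theta(\log N)$ on them at every fixed rate $0<\lambda<\phi_0$.

On a regular network, $\phi$ is at least the spectral gap of the simple random walk. By Friedman's theorem \cite{friedman}, for fixed $d\ge3$ this gap is at least $1-2\sqrt{d-1}/d-o(1)$ with high probability on a random $d$-regular network. For $d=32$, the degree used in \cite{gswv} to model Bitcoin, the latency is therefore logarithmic at all rates up to $0.65$. No network is stable above $N/(N-1)$ \cite{gswv}.

On the complete network, the \emph{slowdown} of \cite{gs} is the ratio of $\overline D$ to the mean latency of a lone block. The load is $\lambda/\phi$, and the chain is positive recurrent exactly when the load is below $1$ \cite[Theorem 4.2]{gs}. In particular, the range $\lambda<\phi$ in Corollary~\ref{cor:poisson} cannot be enlarged in general.

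\begin{corollary}
\label{cor:slow}
On the complete network with Poisson arrivals at load $1-\delta$, the slowdown lies between $1$ and $C'\delta^{-24}$ for every $N\ge2$.
\end{corollary}
See Appendix~\ref{prf:slow} for the proof.

\section{Blockchain System Design Insights}
\label{sec:insights}

\subsection{Performance Metrics}

In this subsection the arrivals are Poisson with rate $\lambda=(1-\delta)\phi$, and $\Delta$ is given by \eqref{eq:Delta}. The first and third metrics below were studied by simulation in \cite{gswv}.

\medskip
\noindent\textbf{Age of Information} -- In \cite{gswv}, the age of a peer is the number of mined blocks that it lacks. This is at most the number of blocks in flight. By Little's law, the largest age in the network has steady-state mean at most $\lambda\overline D\le2C'\delta^{-24}\log N$. The bound does not involve the network.

\medskip
\noindent\textbf{Confirmation Time} -- Under the throughput-optimal policy, a new block has a path to every block that its miner holds. So every block mined after time $A_n+D_n$ has a path to block $n$, which makes block $n$ confirmed in the sense of \cite{gswv}. The ledger grows at the full rate $\lambda$, and each block reaches this status in mean time at most $2\Delta$.

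\medskip
\noindent\textbf{Growth Rate of the Distinguished Path} -- Under the tree policy, only blocks on the longest chain are confirmed. This chain is called the distinguished path in \cite{gswv}.

\begin{corollary}
\label{cor:tree}
Under the tree policy, the length of the longest chain at time $t$, divided by $t$, converges almost surely to a constant $g$ with
\[
\frac{\lambda}{2+16\lambda\Delta}\ \le\ g\ \le\ \frac{1+\lambda}{\log N}.
\]
\end{corollary}
See Appendix~\ref{prf:tree} for the proof.

If $\phi\ge\phi_0$ and $0<\lambda<\phi_0$ is fixed, then $g=\Theta(1/\log N)$. The network delivers blocks at a constant rate, but the tree policy keeps only a vanishing fraction of them. On such networks the limit on scaling comes from the reference policy.

\subsection{The Role of Decentralized Mining}

Theorem~\ref{thm:main} fails if the miners are arbitrary.

\begin{proposition}
\label{prop:single}
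Suppose that the network is complete and that one peer mines all blocks. Then the system is not stable under Poisson arrivals of any rate $\lambda>2/\log N$.
\end{proposition}
See Appendix~\ref{prf:single} for the proof.

With a single miner, all peers receive the blocks in the same order, and a block cannot overtake the one before it. Uniform mining starts consecutive blocks in different places, which lets them spread at the same time.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Dissemination with Exogenous Arrivals} -- The closest papers are \cite{gswv} and \cite{gs}, discussed in Section~\ref{sec:intro}. Gopalan and Stolyar also show that Oldest-Useful is maximally stable on networks with unique paths, and that it is not maximally stable in general. Their stability proof for the complete network follows the arrival time of the oldest block in a fluid limit. Proposition~\ref{prop:avg} plays a similar role here, but it acts on time scales of order $\log N$. Massouli\'e, Twigg, Gkantsidis and Rodriguez \cite{mtgr} prove that sending a random useful packet is maximally stable with one source, and \cite{gs} extends this to many sources. The theorems of these papers concern stability and do not bound the latency at constant load as $N$ grows.

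\medskip
\noindent\textbf{Gossip with Many Messages} -- The conductance bound for a single rumor is classical; see \cite{mas,shah}. For a fixed batch of $k$ messages on the complete network, Sanghavi, Hajek and Massouli\'e \cite{shm} obtain completion time $O(k+\log N)$ with a protocol that alternates pushes and pulls. Gossip with network coding \cite{dmc} achieves bounds of this type on well-connected networks, as shown by Haeupler \cite{haeupler11}. Without coding, Haeupler \cite{haeupler12} gives pipelining bounds for prioritized gossip in which each message costs time proportional to the maximum degree. Arguments of that kind apply to arbitrary sources, but only at rates of the order of the inverse degree. Theorem~\ref{thm:main} has no dependence on the degree, holds up to the rate $\phi$ itself, and leaves the oldest-first protocol unchanged.

\medskip
\noindent\textbf{Other Blockchain Models} -- Consensus is analyzed under a given delay bound in \cite{pass,sompolinsky}. The lower bound in Corollary~\ref{cor:tree} is their chain-growth argument, with Theorem~\ref{thm:main} in place of the assumed delay. The papers \cite{neu,kiffer} study the security of longest-chain protocols when each peer has limited capacity. They allow adversarial peers, which we do not. Their focus is not the effect of the size and topology of the network.

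\medskip
\noindent\textbf{Proof Techniques} -- Measuring a reachable set by an extreme of independent random marks is due to Cohen \cite{cohen}, and was used for gossip computation by Mosk-Aoyama and Shah \cite{mas}. In Lemma~\ref{lem:few} the marks are only a device of the proof, and they are combined with the backlog in a single potential. The exponential moment in Appendix~\ref{app:insights} is the usual first-moment bound on the speed of a branching random walk.

\section{Concluding Remarks}
\label{sec:conclusion}

We have shown that, with uniform mining, oldest-first gossip obeys the latency bound of a lone block up to a constant factor, at any fixed fraction of the conductance. On expanders, constant throughput and logarithmic latency are therefore achieved together.

Several questions remain. The convergence of the slowdown conjectured in \cite{gs} is not proved here, and neither is the corresponding conjecture for the Random-Useful discipline. Our constants are too large for numerical prediction, and we expect that $\delta^{-24}$ can be replaced by $\delta^{-1}$. On networks that are stable at some rates above $\phi$, our results say nothing about those rates. Finally, it would be useful to interpolate between Theorem~\ref{thm:main} and Proposition~\ref{prop:single} when mining power is unevenly distributed.

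\appendix

\section{Proofs from Section~\ref{sec:idle}}
\label{app:idle}

Throughout this appendix $\phi=1$.

\subsection{Proof of Lemma~\ref{lem:paths}}
\label{prf:paths}

\begin{proof}
At an $n$-idle call, the receiver already holds every block among $1,\ldots,n$ that the caller holds. Applying this along the path gives (a). If the caller holds block $n+1$ and the receiver does not, then $n+1$ is the oldest useful block and is sent. This gives (b). An $n$-idle call is $j$-idle for $j\le n$, which gives (c). Finally, whether a call sends one of the first $n$ blocks, and which one, depends only on who holds those blocks. This gives (d).
\end{proof}

\subsection{Two Elementary Facts}

In the setting of Section~\ref{sec:frozen}, the sets $B_v(t)\cap\{1,\ldots,n\}$ and $R_v(t)$, $v\in V$, form a finite Markov chain. A call from $u$ to $v$ affects only the sets of $v$, and it is of one of two kinds:
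\begin{equation}
\begin{array}{ll}
\text{\emph{busy}:} & Q_v\text{ falls by one and }R_v\text{ is unchanged};\\[2pt]
\text{\emph{idle}:} & Q_u\ge Q_v,\ \ Q_v\text{ is unchanged, and }R_v\text{ becomes }R_v\cup R_u .
\end{array}
\label{eq:call}
\end{equation}
In particular, each $Q_v$ is nonincreasing and each $R_v$ is nondecreasing.

Next, let $(y_v)_{v\in V}$ be nonnegative numbers and let $S_z=\{v:y_v>z\}$. Then \eqref{eq:cond} gives
\begin{equation}
\sum_{u,v}c_{uv}\,y_v\one\{y_u<y_v\}\ \ge\ \sum_{u,v}c_{uv}(y_v-y_u)^+=\int_0^\infty c(S_z^c,S_z)\,dz\ \ge\ \int_0^\infty|S_z|\Big(1-\frac{|S_z|}N\Big)dz .
\label{eq:level}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:large}}
\label{prf:large}

\begin{proof}
Fix $X$, put $\sigma=|X|/N$, and let $\kappa>0$ and $0<\eps\le1$. Define
\[
y_v(t)=\kappa\exp\big(\eps(Q_v(t)-m)+(1-e^{-\eps})\sigma t\big)\one\{v\in U_X(t)\},\qquad \Pi_X(t)=\prod_{v}\big(1+y_v(t)\big),
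\]
and $\pi_v=y_v/(1+y_v)$. We claim that $\Pi_X$ is a supermartingale.

Between calls, $\Pi_X$ grows at rate $\Pi_X(1-e^{-\eps})\sigma\sum_v\pi_v$. No call increases it. Consider a call from $u$ to $v$ with $y_u<y_v$, or equivalently $\pi_u<\pi_v$. If it is busy, it multiplies $y_v$ by $e^{-\eps}$. If it is idle, then $Q_u\ge Q_v$, so $y_u<y_v$ forces $u\notin U_X$, and $y_v$ becomes $0$. In both cases $\Pi_X$ falls by at least $\Pi_X(1-e^{-\eps})\pi_v$. Since $\pi$ vanishes on $X$, inequality \eqref{eq:level} applied to $\pi$ gives
\[
\sum_{u,v}c_{uv}\pi_v\one\{\pi_u<\pi_v\}\ge\sigma\sum_v\pi_v .
\]
So the drift is nonpositive, and $\E[\Pi_X(t)]\le\Pi_X(0)\le(1+\kappa)^N$.

For (a), take $\eps=1$ and $\kappa=1/N$. If $U_X(t)\neq\emptyset$, then $\Pi_X(t)\ge N^{-1}e^{-m+t/4}$. By Markov's inequality this has probability at most $e^{L+m-t/4}\le e^{-t/8}$.

For (b), take $\kappa=1$. Then $\E[\sum_X\Pi_X(t)]\le4^N$, so with probability at least $1-e^{-x}$ we have $\log\Pi_X(t)\le(2+x)N$ for every $X$. For $S\subseteq U_X(t)$,
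\[
\log\Pi_X(t)\ \ge\ \sum_{v\in S}\log y_v(t)\ \ge\ |S|\Big(\eps\big(\min_{v\in S}Q_v(t)-m\big)+(1-e^{-\eps})\sigma t\Big).
\]
Now use $1-e^{-\eps}\ge\eps(1-\eps/2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:escape}}
\label{prf:escape}

\begin{proof}
Fix $X$ with $|X|=k$. For $0\le j\le m$ let $S_j=\{v\in U_X:Q_v\ge j\}$. These sets shrink with time, have at most $N-k$ elements, and satisfy $S_0=U_X$. Put
\[
\omega(i)=\begin{cases}2/k,&1\le i\le k,\\ 1/i+1/(N-i),&k<i\le N-k,\end{cases}
\qquad\qquad \Phi=\sum_{j=0}^m\sum_{i=1}^{|S_j|}\omega(i).
\]
Then $\omega(i)\le2/k$ for all $i$, the process $\Phi$ is nonnegative and nonincreasing, and
\[
\Phi(0)\le(m+1)\big(3+2\log(N/k)\big)\le3(m+1)\log(eN/k).
\]

Let $\tau$ be the first time that $|S_0|\le k$. Before $\tau$, let $j$ be the largest index with $|S_j|>k$, and put $i=|S_j|$. By \eqref{eq:cond}, calls from $S_j^c$ to $S_j$ occur at rate at least $i(N-i)/N=1/\omega(i)$.

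Consider such a call from $u$ to $v$, and let $j'=Q_v\ge j$. If the call is busy, $v$ leaves $S_{j'}$. If it is idle, then $Q_u\ge j$, so $u\notin U_X$, and again $v$ leaves $S_{j'}$. When $j'=j$, this lowers $\Phi$ by at least $\omega(i)$. When $j'>j$, we have $|S_{j'}|\le k$, so it lowers $\Phi$ by at least $2/k\ge\omega(i)$.

We have $k\omega(i)/2\le1$, and $1-e^{-y}\ge y/2$ on $[0,1]$. Hence $\exp(k\Phi(t)/2+kt/4)$, stopped at $\tau$, is a supermartingale, and $\Prob(\tau>t)\le\exp(k\Phi(0)/2-kt/4)$. There are at most $(eN/k)^k$ sets $X$. So the total failure probability is at most
\[
\exp\Big(k\Big[\tfrac52(m+1)\log(eN/k)-\tfrac t4\Big]\Big)\le e^{-kt/8}\le e^{-t/8}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:few}}
\label{prf:few}

\begin{proof}
Put $\beta=\eps^4$ and $x=\eps^3b/8$. Call $v$ \emph{active} at time $t$ if $|R_v(t)|\le\beta^2N$. A peer that has become inactive stays inactive. Since $v\in R_v(t)$, there is nothing to prove unless $\beta^2N\ge1$. Then $k=\lceil\eps N\rceil$ satisfies $\eps N\le k\le2\eps N$. Define
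\[
\ell(t)=m-(1-5\eps)t+\frac L\beta+\frac{1+x}{\eps^2}.
\]
Steps 1--3 show that, with probability at least $1-e^{-x}$, there is no time $t$ at which more than $k$ active peers have $Q_v(t)>\ell(t)$. Step 4 handles the exceptional peers.

\medskip
\noindent\emph{Step 1: a family of supermartingales.}
Fix a set $O\subseteq V$ and marks $\xi\in[0,\infty)^V$. Let $G_v(t)$ be the largest $\xi_p$ with $p\in R_v(t)\cap O$, or $0$ if there is no such $p$. Define the score
\[
\psi_v(t)=\begin{cases}Q_v(t)-G_v(t)/\beta,&v\text{ active at }t,\\-\infty,&\text{otherwise.}\end{cases}
\]
Scores never increase. By \eqref{eq:call}, a call from $u$ to $v$ changes $\psi_v$ to a value
\begin{equation}
\psi_v'\le\max\{\psi_u,\ \psi_v-1\}.
\label{eq:score}
\end{equation}
Indeed, a busy call lowers $Q_v$ by one. After an idle call, $Q_v\le Q_u$ and $R_v\supseteq R_u$, so $\psi_v'\le\psi_u$. This includes the case in which $u$ is inactive.

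While more than $k$ peers are active, let $F$ be the sum of the $k$ largest scores, and let $z$ be the $(k+1)$-st largest score. Let $J$ be the largest number of active peers whose scores lie in a closed interval of length one. Put
\[
\gamma_{uv}=\int_z^{z+1}\one\{\psi_u\le y<\psi_v\}\,dy\in[0,1],\qquad \Gamma=\sum_{u,v}c_{uv}\gamma_{uv}.
\]
The function $y\mapsto ky+\sum_v(\psi_v-y)^+$ has minimum $F$, attained at $y=z$. So a call from $u$ to $v$ lowers $F$ by at least $(\psi_v-z)^+-(\psi_v'-z)^+\ge0$. If $\gamma_{uv}>0$, then by \eqref{eq:score} this is at least $\min\{\psi_v-\psi_u,\,1,\,\psi_v-z\}\ge\gamma_{uv}$.

By concavity, $1-e^{-\eps\gamma}\ge(1-e^{-\eps})\gamma$ for $0\le\gamma\le1$. It follows that
\[
Y_{O,\xi}(t)=\exp\Big(\eps\big(F(t)-km\big)+(1-e^{-\eps})\int_0^t\Gamma(s)\,ds\Big),
\]
set to $0$ once at most $k$ peers are active, is a supermartingale with $Y_{O,\xi}(0)\le1$.

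For $y\in[z,z+1]$, the set $\{v:\psi_v>y\}$ has at most $k$ and at least $k-J$ elements. So \eqref{eq:cond} gives
\begin{equation}
\Gamma\ \ge\ (k-J)\Big(1-\frac kN\Big)\ \ge\ (1-2\eps)k-J .
\label{eq:Gamma}
\end{equation}

Let $\E_\xi$ denote integration over independent exponential marks of mean one, with the calls held fixed. Then $\overline Y=\sum_{O\subseteq V}\E_\xi[Y_{O,\xi}]$ is a nonnegative right-continuous supermartingale with $\overline Y(0)\le2^N$. By the maximal inequality, with probability at least $1-e^{-x}$,
\begin{equation}
\log\overline Y(t)\le N(1+x)\qquad\text{for all }t\ge0 .
\label{eq:ville}
\end{equation}
Because $\overline Y$ is a sum over all $O$, we are free to choose $O$ after seeing the calls.

\medskip
\noindent\emph{Step 2: a choice of $O$ that spreads out the scores.}
Fix a realization of all the calls. Let $R_u^*$ be the union of the sets $R_u(t)$ over the times at which $u$ is active. These sets are nested, so $|R_u^*|\le\beta^2N$. Let $O$ consist of the peers that belong to $R_u^*$ for at most $\beta N$ peers $u$. Double counting gives $|V\setminus O|\le\beta N$.

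Fix a time, active peers $u$ and $v$ with $v\in O$, and put $P=R_v\cap O$, which contains $v$. The largest mark on $P$ lies in $R_u$ with probability $|P\cap R_u|/|P|$. Otherwise $G_v$ equals the largest mark on $P\setminus R_u$. The latter variable is independent of $G_u$. Its density is at most one, since $je^{-y}(1-e^{-y})^{j-1}\le1$ for all $j\ge1$. Therefore
\[
\Prob_\xi\big(|\psi_u-\psi_v|\le1\big)\le\frac{|P\cap R_u|}{|P|}+2\beta .
\]
By the definition of $O$, the sum of the right side over active $u$ is at most $3\beta N$. There are at most $\beta N^2$ pairs with $v\notin O$. So the mean number of ordered active pairs $(u,v)$, including $u=v$, with $|\psi_u-\psi_v|\le1$ is at most $4\beta N^2$. The number of such pairs is at least $J^2$. Hence $\E_\xi[J]\le2\eps^2N\le2\eps k$, and \eqref{eq:Gamma} gives
\begin{equation}
\E_\xi[\Gamma(t)]\ge(1-4\eps)k\qquad\text{whenever more than $k$ peers are active at $t$.}
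\label{eq:EGamma}
\end{equation}

\medskip
\noindent\emph{Step 3: all but $k$ of the active peers.}
Suppose that at some time $t$ more than $k$ active peers have $Q_v(t)>\ell(t)$. This event does not involve the marks, and it implies that more than $k$ peers are active throughout $[0,t]$. Since $\E_\xi[\max_p\xi_p]=\sum_{i\le N}1/i\le L$, we get $\E_\xi[F(t)]>k(\ell(t)-L/\beta)$. Take $O$ from Step 2. Jensen's inequality, \eqref{eq:EGamma} and the bound $(1-e^{-\eps})(1-4\eps)\ge\eps(1-5\eps)$ give
\[
\log\overline Y(t)\ \ge\ \E_\xi[\log Y_{O,\xi}(t)]\ >\ \eps k\Big(\ell(t)-\frac L\beta-m+(1-5\eps)t\Big)=\frac{k(1+x)}\eps\ \ge\ N(1+x).
\]
This contradicts \eqref{eq:ville}. So if $\tau$ is the infimum of such times $t$, then $\Prob(\tau<\infty)\le e^{-x}$.

\medskip
\noindent\emph{Step 4: all active peers.}
Let $y_v(t)=e^{\eps(Q_v(t)-\ell(t))}\one\{v\text{ active at }t\}$ and $Z=\sum_vy_v$, so that $Z(0)\le N$. Between calls, $Z$ grows at rate $\eps(1-5\eps)Z$. By \eqref{eq:call}, a call from $u$ to $v$ with $y_u<y_v$ either multiplies $y_v$ by $e^{-\eps}$ or makes $v$ inactive. Before $\tau$, at most $k\le2\eps N$ peers have $y_v>1$. Keeping only the levels above $1$ in \eqref{eq:level}, we find that the calls lower $Z$ at rate at least
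\[
(1-e^{-\eps})(1-2\eps)\sum_v(y_v-1)^+\ \ge\ \eps(1-5\eps)(Z-N).
\]
The drift of $Z$ before $\tau$ is therefore at most $N$, and $\E[Z(b\wedge\tau)]\le N(1+b)$. So with probability at least $1-2e^{-x}$, we have both $\tau=\infty$ and $Z(b)\le N(1+b)e^x$. On this event, every peer that is active at time $b$ satisfies
\[
Q_v(b)\le m-(1-5\eps)b+\frac L{\eps^4}+\frac{1+x}{\eps^2}+\frac{L+\log(1+b)+x}\eps .
\]
Since $b\ge4\eps^{-5}L$ and $\eps\le1/12$, the error terms satisfy
\[
\frac L{\eps^4}+\frac1{\eps^2}+\frac L\eps\le\frac{2L}{\eps^4}\le\frac{\eps b}2,\qquad
\frac x{\eps^2}+\frac x\eps\le\frac{\eps b}4,\qquad
\frac{\log(1+b)}\eps\le\frac{\sqrt b}\eps\le\frac{\eps b}4 .
\]
Hence $Q_v(b)\le m-(1-6\eps)b$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dich}}
\label{prf:dich}

\begin{proof}
Apply Lemma~\ref{lem:few} with starting time $a-b$. Apply Lemma~\ref{lem:large}(b) with starting time $0$, $t=a-b$ and $x=\eps^{10}a/2\ge2$. Since $\eps^3b/8\ge x$, both conclusions hold with probability at least $1-3e^{-x}$.

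On this event fix $v$, and put $S=R_v(a-b,a)$. If $|S|\le\eps^8N$, then Lemma~\ref{lem:few} gives \eqref{eq:alt1}.

Otherwise let $X=V\setminus R_v(0,a)$. Idle paths can be concatenated, so $S\subseteq U_X(a-b)$. By Lemma~\ref{lem:paths}(a) and Lemma~\ref{lem:large}(b),
\[
Q_v(a)\le\min_{u\in S}Q_u(a-b)\le m-\Big(1-\frac\eps2\Big)(1-\eps)\,\sigma_v(0,a)\,a+\frac{2x}{\eps^9}.
\]
The last term equals $\eps a$, and \eqref{eq:alt2} follows.
\end{proof}

\section{Proof of the Latency Bound}
\label{app:main}

Throughout this appendix $\phi=1$.

\subsection{Proof of Proposition~\ref{prop:lat}}
\label{prf:lat}

\begin{proof}
Work in the setting of Section~\ref{sec:frozen} with the first $n-1$ blocks and $s=A_n$, so that $m=M_n$. By Lemma~\ref{lem:paths}(d), the miner $p_n$ is uniform and independent of the idle paths. Put $a=t/3$. We may assume that $a/(m+L)$ exceeds a large absolute constant, because otherwise the claimed bound is at least one when $C_0$ is large. Recall that $M$ is nonincreasing. We consider three windows of length $a$, beginning with the middle one.

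\emph{The window $(a,2a]$.} Apply Proposition~\ref{prop:dich} from time $a$ with $\eps=1/24$. Since $a>32m$ and backlogs are nonnegative, \eqref{eq:alt1} is impossible. Then \eqref{eq:alt2} gives $\sigma_v(a,2a)\le1/8+m/a\le1/4$ for every $v$. Let $G$ be the set of peers that belong to $R_v(a,2a)$ for at least $N/2$ peers $v$. At most $N^2/4$ pairs $(u,v)$ have $u\notin R_v(a,2a)$, so $|G|>N/2$. This step fails with probability at most $3\exp(-24^{-10}a/2)$.

\emph{The window $(0,a]$.} Put $\eta=\exp\big(1-a/(20(m+1))\big)$ and $k=\lceil\eta N\rceil$. We have $\eta\le e^{-2}$, so $k\le N/2$. Also $a\ge20(m+1)\log(eN/k)$. By Lemma~\ref{lem:escape}, except with probability $e^{-a/8}$, every $X$ of size $k$ has $|U_X(a)|\le N/2<|G|$. Every such $X$ then contains a peer with an idle path to $G$. So at most $k-1<\eta N$ peers have no idle path to $G$ in $(0,a]$, and $p_n$ is one of them with probability at most $\eta$. If it is not, then by Lemma~\ref{lem:paths}(b) at least $N/2$ peers hold block $n$ at time $2a$.

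\emph{The window $(2a,3a]$.} Condition also on $p_n$ and the calls up to time $2a$. Apply Lemma~\ref{lem:large}(a) from time $2a$, with $X$ the set of holders of block $n$. By Lemma~\ref{lem:paths}(b), all peers hold the block at time $3a$, except with probability $e^{-a/8}$.

The four failure probabilities sum to at most $C_0\exp(-t/(C_0(m+L)))$ for a suitable absolute constant $C_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:avg}}
\label{prf:avg}

\begin{proof}
Write $R^j_v$ and $\sigma^j_v$ for $R^j_v(t-a,t)$ and $\sigma^j_v(t-a,t)$. Fix $v$. For $\max\{0,n-a\}<j\le n$, let $I_j=\one\{p_j\notin R_v^{j-1}\}$. Block $j$ is held by $p_j$ at time $t-a$. By Lemma~\ref{lem:paths}(b), it is held by $v$ at time $t$ unless $I_j=1$. So
\[
Q^n_v(t)\le Q_v^{n-a}(t)+\sum_jI_j .
\]
By Lemma~\ref{lem:paths}(d), given all the calls and $p_1,\ldots,p_{j-1}$, the variable $I_j$ has mean $\sigma_v^{j-1}$. By Lemma~\ref{lem:paths}(c), $\sigma_v^{j-1}\le\sigma_v^n$. Apply the Azuma--Hoeffding inequality to the martingale differences $I_j-\sigma_v^{j-1}$, of which there are at most $a$, and take a union bound over $v$. Except with probability $Ne^{-2\eps^2a}\le e^{-\eps^{10}a/2}$,
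\begin{equation}
Q^n_v(t)\le M^{n-a}(t)+(\sigma_v^n+\eps)a\qquad\text{for all }v .
\label{eq:miners}
\end{equation}

Suppose that \eqref{eq:miners} holds, together with the conclusion of Proposition~\ref{prop:dich} for the first $n$ blocks and starting time $t-a$. If $v$ satisfies \eqref{eq:alt2}, then $Q_v^n(t)\le M^n(t-a)-(\sigma_v^n-3\eps)a$. Averaging this with \eqref{eq:miners} bounds $Q_v^n(t)$ by the term $h=a$ of \eqref{eq:avg}.

If $v$ satisfies \eqref{eq:alt1}, then $Q_v^n(t)\le M^n(t-b)-(1-6\eps)b$. Averaging this with the trivial bound $Q^n_v(t)\le M^{n-b}(t)+b$ gives the term $h=b$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:back}}
\label{prf:back}

\begin{proof}
Let $x_0=1000\,\eps^{-12}L$, and let $x\ge x_0$ be an integer multiple of $\eps^{-2}$. Define the integers
\[
a=\eps x,\qquad b=\eps a,\qquad T=x/\eps .
\]
For integers $i\ge r\ge0$ put
\[
\mu(i,r)=M^{\,n-x-i}(A_n-r).
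\]
Then $M_n\le\mu(0,0)+x$. We count the very late blocks by
\[
Y=\big|\{i\ge T/2:\ n-x-i\ge1,\ D_{n-x-i}>\delta i\}\big| .
\]

\noindent\emph{Step 1: the good event.}
Suppose that $W_n\le x$, which is a condition on the arrival times only. Whenever $i\ge0$ and $n-x-i\ge1$, the definition of $W_n$ gives $(1-\delta)(A_n-A_{n-x-i})\ge i$. Hence
\begin{equation}
A_{n-x-i}\le A_n-(1+\delta)i .
\label{eq:old}
\end{equation}
So Proposition~\ref{prop:avg} applies to $\mu(i,r)$ when $i-r\ge a$. Its conclusion reads
\begin{equation}
\mu(i,r)\le\max_{h\in\{a,b\}}\Big\{\frac{\mu(i,r+h)+\mu(i+h,r)}2+3\eps h\Big\}.
\label{eq:mu}
\end{equation}
If $n-x-i\le0$, then $\mu(i,r)=0$ and \eqref{eq:mu} is trivial.

Let $\mathcal E$ be the event that $W_n\le x$ and that \eqref{eq:mu} holds for all pairs with $i-r\ge a$ and $i+r<T$. There are at most $T^2$ such pairs, so
\begin{equation}
\Prob(\mathcal E^c)\le\frac{w^2}{x^2}+4T^2e^{-\eps^{11}x/2}\le\frac{w^2+1}{x^2}.
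\label{eq:bad}
\end{equation}
For the last inequality put $\theta=\eps^{11}x\ge1000/\eps$. Then $4T^2x^2=4\theta^4\eps^{-46}\le4\theta^{50}\le e^{\theta/2}$.

\medskip
\noindent\emph{Step 2: a maximum principle.}
Define
\[
f(d)=2xe^{-d/x},\qquad \Psi(i,r)=Y+f(i-r)+5\eps(T+a-i-r).
\]
We claim that on $\mathcal E$ we have $\mu(i,r)\le\Psi(i,r)$ whenever $i\ge r\ge0$ and $i+r<T+a$. The proof is by downward induction on $i+r$. Write $d=i-r$.

Suppose first that $i+r\ge T$, so that $i\ge T/2$. A block counted in $\mu(i,r)$ has index $n-x-i'$ with $i'\ge i\ge r$, and some peer lacks it at time $A_n-r$. By \eqref{eq:old}, its latency exceeds $(1+\delta)i'-r\ge\delta i'$. Hence $\mu(i,r)\le Y\le\Psi(i,r)$.

Suppose next that $i+r<T$ and $d<a$. Then $f(d)-f(d+a)\ge2xe^{-\eps}(1-e^{-\eps})\ge a$. So
\[
\mu(i,r)\le\mu(i+a,r)+a\le\Psi(i+a,r)+a\le\Psi(i,r).
\]

Suppose finally that $i+r<T$ and $d\ge a$. For $h\in\{a,b\}$, the induction hypothesis covers $(i,r+h)$ and $(i+h,r)$. Moreover
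\[
\frac{f(d-h)+f(d+h)}2-f(d)=f(d)\Big(\cosh\frac hx-1\Big)\le\frac{2h^2}x\le2\eps h .
\]
By \eqref{eq:mu}, for one of the two values of $h$ we get $\mu(i,r)\le\Psi(i,r)+2\eps h-5\eps h+3\eps h=\Psi(i,r)$. This proves the claim.

Consequently, on $\mathcal E$,
\[
M_n\le\Psi(0,0)+x=Y+8x+5\eps a\le Y+9x .
\]

\noindent\emph{Step 3: the tail bound.}
The hypothesis on the earlier blocks gives
\[
\E[Y]\le\frac{\Delta^2}{\delta^2}\sum_{i\ge T/2}\frac1{i^2}\le\frac{4\Delta^2}{\delta^2T}=\frac{4\eps\Delta^2}{\delta^2x}.
\]
Since $L\le x$, Markov's inequality and \eqref{eq:bad} yield
\[
\Prob(M_n+L>11x)\le\Prob(\mathcal E^c)+\Prob(Y>x)\le\frac{1+w^2+4\eps\Delta^2/\delta^2}{x^2}.
\]
If $y\ge22x_0$, apply this with a multiple $x$ of $\eps^{-2}$ in $[y/22,y/11]$. If $y<22x_0$, bound the probability by $(22x_0/y)^2$. In both cases
\[
\Prob(M_n+L>y)\le\frac{22^2}{y^2}\Big(x_0^2+w^2+\frac{4\eps\Delta^2}{\delta^2}\Big).\qedhere
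\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{prf:main}

\begin{proof}
After the change of time unit, $\phi=1$ and the arrivals are $(1-\delta,w)$-regular. Put
\[
C_2=2C_0^3C_1,\qquad \frac1\eps=\Big\lceil\frac{12+2C_2}{\delta^2}\Big\rceil,\qquad \Delta_0^2=2C_2\big(\eps^{-24}L^2+w^2\big).
\]
We prove by induction on $n$ that $\Prob(D_n>t)\le(\Delta_0/t)^2$ for all $t>0$. Assume this for all blocks $j<n$; for $n=1$ the assumption is empty.

Let $\chi$ be an exponential variable of mean one, independent of everything else. Proposition~\ref{prop:lat} says that $\Prob(D_n>t)\le C_0\,\Prob\big(M_n+L>t/(C_0\chi)\big)$. Apply Proposition~\ref{prop:back} conditionally on $\chi$, and use $\E[\chi^2]=2$. This gives
\[
\Prob(D_n>t)\le\frac{C_2}{t^2}\Big(\eps^{-24}L^2+w^2+\frac\eps{\delta^2}\Delta_0^2\Big)\le\frac{\Delta_0^2}{t^2},
\]
because $C_2\eps/\delta^2\le1/2$. This completes the induction.

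Since $L\le3\log N$, we have $\Delta_0\le C(\delta^{-24}\log N+w)$ for an absolute constant $C$. Returning to the original time unit divides all latencies by $\phi$. Finally, $\E[D_n]\le\int_0^\infty\min\{1,(\Delta/t)^2\}\,dt=2\Delta$.
\end{proof}

\section{Proofs of the Scalability Results}

From here on we use the original unit of time, in which each peer makes calls at total rate $1$.

\subsection{Proof of Corollary~\ref{cor:poisson}}
\label{prf:poisson}

\begin{proof}
Put $\eta=\delta/2$ and $\rho=(1-\eta)\phi$, so that $\rho/\lambda\ge1+\eta$. If $\tau$ is an interarrival time, then
\[
\E\big[e^{\eta(1-\rho\tau)}\big]=\frac{e^\eta}{1+\eta\rho/\lambda}\le\frac{e^\eta}{1+\eta+\eta^2}\le1 .
\]
The variable $W_n$ is the maximum of a random walk with steps distributed as $1-\rho\tau$. By the maximal inequality, $\Prob(W_n>y)\le e^{-\eta y}\le(\eta y)^{-2}$. So the arrivals are $((1-\eta)\phi,1/\eta)$-regular, and Theorem~\ref{thm:main} gives \eqref{eq:Delta}.

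Let $K_n$ be the number of blocks in flight just before block $n$ arrives. Then
\[
\E[K_n]\le\sum_{i=1}^{n-1}\Big[\Prob\Big(D_{n-i}>\frac i{2\lambda}\Big)+\Prob\Big(A_n-A_{n-i}\le\frac i{2\lambda}\Big)\Big].
\]
The first term in the sum is at most $(2\lambda\Delta/i)^2$, and the second decays exponentially in $i$. So $\sup_n\E[K_n]<\infty$.

The states seen just before arrivals form a Markov chain started from the consistent state. It is irreducible on the states that it can visit, since it can return to the consistent state from any state in one step. Only finitely many states have a given number of blocks in flight. The marginals of the chain are therefore tight, and the chain is positive recurrent.

Thus the arrivals that find a consistent system divide time into independent, identically distributed cycles with a finite mean number of blocks. By Wald's identity the cycles have finite mean length. This proves stability, as well as positive recurrence in continuous time.

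By the renewal-reward theorem, $n^{-1}\sum_{j\le n}D_j\to\overline D$ almost surely. The tail bound makes these averages uniformly integrable, so $\overline D=\lim_n n^{-1}\sum_{j\le n}\E[D_j]\le2\Delta$. A block with $i$ holders gains a new holder at rate at most $i$. Hence $\E[D_j]\ge\sum_{i<N}1/i\ge\log N$, which gives the lower bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:slow}}
\label{prf:slow}

\begin{proof}
On the complete network, a lone block with $i$ holders gains a holder at rate $\phi\,i(N-i)/N$. Its mean latency is $2\phi^{-1}\sum_{i<N}1/i\ge2\phi^{-1}\log N$. Together with Corollary~\ref{cor:poisson} this gives the upper bound. In the presence of other blocks, the rate of gaining a holder is at most $\phi\,i(N-i)/N$, which gives the lower bound.
\end{proof}

\section{Proofs from Section~\ref{sec:insights}}
\label{app:insights}

\subsection{Proof of Corollary~\ref{cor:tree}}
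\label{prf:tree}

\begin{proof}
Let $h_v(t)$ be the greatest depth of a block held by $v$, the genesis block having depth $0$, and let $h(t)=\max_vh_v(t)$. At the start of each cycle of Appendix~\ref{prf:poisson}, all the $h_v$ are equal. The increments of $h$ over cycles are therefore independent and identically distributed, and each is at most the number of blocks in its cycle. So $h(t)/t\to g$ almost surely for a constant $g$. Since $h(A_n)\le n$, also $\E[h(A_n)]/n\to g/\lambda$.

For the lower bound put $l=\lceil8\lambda\Delta\rceil$, and call $k\ge1$ \emph{good} if $D_{kl}<A_{(k+1)l}-A_{kl}$. We have $\Prob(D_{kl}>2\Delta)\le1/4$. By Markov's inequality for the number of arrivals,
\[
\Prob(A_{(k+1)l}-A_{kl}\le2\Delta)\le2\lambda\Delta/l\le1/4 .
\]
So each $k$ is good with probability at least $1/2$. If $k$ is good, every block with index at least $(k+1)l$ is deeper than block $kl$. Hence $h(A_{Kl})$ is at least the number of good $k\le K$, and $g\ge\lambda/(2l)\ge\lambda/(2+16\lambda\Delta)$.

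For the upper bound let $Z=\sum_vN^{h_v}$. Peer $u$ makes calls at rate $1$, and each of them increases $Z$ by at most $N^{h_u}$. It mines at rate $\lambda/N$, and each block that it mines increases $Z$ by $(N-1)N^{h_u}$. So $\E[Z(t)]\le Ne^{(1+\lambda)t}$. Jensen's inequality gives $\E[h(t)]\le1+(1+\lambda)t/\log N$, and Fatou's lemma completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:single}}
\label{prf:single}

\begin{proof}
Let $p$ be the miner. Every peer $v$ always holds an initial segment $\{1,\ldots,h_v\}$ of the blocks. A call from $u$ to $v$ increases $h_v$ by one if $h_u>h_v$, and otherwise does nothing.

Let $Z=\sum_{v\ne p}N^{h_v}$. Each $u\neq p$ makes calls at rate $1$, and each of them increases $Z$ by at most $N^{h_u}$. Calls from $p$ to $v$ occur at rate $1/(N-1)$ and increase $Z$ by at most $(N-1)N^{h_v}$. So $\E[Z(t)]\le Ne^{2t}$.

By Markov's inequality and the Borel--Cantelli lemma, almost surely $Z(t)\le t^2Ne^{2t}$ for all large integers $t$. Hence $\limsup_t h_v(t)/t\le2/\log N$ for every $v\ne p$, whereas $h_p(t)/t\to\lambda$. If $\lambda>2/\log N$, then from some time on the system is never consistent.
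\end{proof}

\end{document}
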